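# Zone extrapolation and the growth of parametric zone graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extrapolation makes the zone graph of a timed automaton finite. For a parametric timed automaton (PTA) the graph may remain infinite, even when the parameters are bounded. We ask what extrapolation saves in that case, by counting the distinct symbolic states reached within $n$ steps, without subsumption. For bounded diagonal-free PTAs with one parameter, the worst case drops from $2^{\Theta(n^{2/3})}$ to $2^{\Theta(n^{1/3})}$. With two parameters, it drops from $2^{\Theta(n)}$ to at most $2^{O(n^{1-c})}$, where $c>0$ depends on the number of clocks. With three or more, it remains exponential. Our lower bounds hold for U-PTAs with six clocks. Those for the extrapolated graph hold for every abstraction that retains which continuations are feasible under which valuations.

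## 1 Introduction

Parametric timed automata (PTAs) [AHV93] are timed automata [AD94] whose guards may mention unknown constants. Synthesis algorithms explore their parametric zone graph, whose nodes carry polyhedra over clocks and parameters. Extrapolation forgets the value of a clock once it exceeds every bound it can be compared with. Without parameters, this leaves finitely many nodes. With parameters, it need not.

Arcile and André [AA22] developed several extrapolations for PTAs and measured their effect on benchmarks. Some analyses terminate only with extrapolation, but many time out either way. This suggests a quantitative question: *when the graph stays infinite, does extrapolation slow down its growth?* We show that it does in the worst case, and that the answer is governed by the number of parameters.

### 1.1 Related works

**Extrapolation in PTAs.** The extrapolation of [DT98, BBLP06] was adapted to bounded PTAs in [ALR15], and to individual clock bounds in [AA22]. Combined with integer hulls, it gives terminating under-approximations [ALR15]. Merging is another way to reduce the graph [AMPP22]. These works address correctness, termination and running times. We know of no earlier analysis of the growth of the extrapolated graph.

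**Lattice polygons and min-plus algebra.** The exponent $2/3$ is familiar. There are $2^{\Theta(n^{2/3})}$ convex lattice chains in an $n\times n$ square [Ver94, Bár95], and parametric sequence alignment has $O(n^{2/3})$ optimality regions [GBN94]. Our one-parameter upper bounds adapt the generating-function method of [Ver94]. The use of Andrews' theorem [And63] to count parametric optima appears in [PS04]. Finitely generated semigroups of numerical min-plus matrices grow polynomially [dAP03], and lattice polytopes describe products of symbolic triangular ones [JT18]. These results concern no counterpart of extrapolation.

### 1.2 Contributions

For bounded diagonal-free PTAs, we prove the following worst-case bounds on the number of symbolic states within $n$ steps. The first row is classical.

| Parameters | No extrapolation | $\vec M$-extrapolation |
|---|---|---|
| 0 | polynomial | bounded |
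| 1 | $2^{\Theta(n^{2/3})}$ | $2^{\Theta(n^{1/3})}$ |
| 2 | $2^{\Theta(n)}$ | between $2^{\Omega(n^{2/3})}$ and $2^{O(n^{1-c})}$ |
| 3 or more | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ |

Here $c>0$ depends only on the number of clocks. Subexponential growth is thus guaranteed up to one parameter without extrapolation, and up to two with it. In this sense, *extrapolation is worth exactly one parameter*. The two-parameter upper bound is the main technical result. We do not determine its exact exponent.

The lower bounds in the last column count edge sequences with different futures. They therefore also apply to an $LU$-extrapolation performed valuation by valuation, a direction suggested in [AA22].

**Outline.** Section 2 gives the definitions, and Section 3 describes zones by shortest paths. Sections 4 and 5 prove the upper bounds for one and two parameters. Section 6 proves the lower bounds, and Section 7 concludes.

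## 2 Preliminaries

### 2.1 Parametric timed automata

Fix a finite set $\mathbb X$ of clocks and $K$ parameters. A *form* is an affine function of $p=(p_1,\dots,p_K)$ with integer coefficients. Its *height* is the largest absolute value of a coefficient, including the constant term. A guard is a conjunction of comparisons $x\bowtie f$ between a clock and a form. We write $\prec$ for $<$ or $\le$.

A PTA has finitely many locations, each with an invariant (a guard), and finitely many edges, each with a guard and a set of clocks to reset. Clocks start at 0 and advance at rate 1. All our PTAs are *bounded*: $p$ ranges over a closed rational box, the *domain*. In a *U-PTA* [BLT09], increasing a parameter only relaxes guards and invariants.

A sequence $\pi$ of edges from the initial location leads to a symbolic state $(\ell_\pi,C_\pi)$. The zone $C_\pi$ consists of the pairs $(w,p)$ such that, under $p$, following $\pi$ and then waiting can produce the clock valuation $w$. We call $\pi$ *feasible under $p$* if such a $w$ exists, and *feasible* if $C_\pi\ne\emptyset$. Zones are rational polyhedra, so it makes no difference to our counts whether $p$ is rational or real. We take it real.

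### 2.2 Extrapolation

For each clock $x$, fix $M(x)\in\mathbb N$ at least as large as every form compared with $x$, over the whole domain. Let $M=\max_x M(x)$. Write $w\equiv w'$ if, for each $x$, the values $w(x)$ and $w'(x)$ are equal or both exceed $M(x)$. The $\vec M$-extrapolation of [AA22] is

$$\mathsf{Ext}(C)=\{(w,p): (w',p)\in C \text{ for some } w'\equiv w\}.$$

For $X\subseteq\mathbb X$, intersect $C$ with $x\le M(x)$ for $x\in X$ and with $x>M(x)$ for $x\notin X$. Then project out the clocks outside $X$. We call the result the *part* $C^X$. The $2^{|\mathbb X|}$ parts determine $\mathsf{Ext}(C)$.

Under each $p$, the relation $\equiv$ is a bisimulation that matches each edge with itself [BBLP06]. So extrapolating after every step of a nonempty $\pi$ yields $\mathsf{Ext}(C_\pi)$.

### 2.3 Growth functions

The *residual* of $\pi$ is the set of pairs $(p,\pi')$ such that $\pi\pi'$ is feasible under $p$.

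**Definition 1.** As $\pi$ ranges over the feasible sequences of length at most $n$, let

- $g(n)$ be the number of states $(\ell_\pi,C_\pi)$,
- $g^{\rm ext}(n)$ be the number of states $(\ell_\pi,\mathsf{Ext}(C_\pi))$,
- $g^{\rm res}(n)$ be the number of residuals.

As in Algorithm 1 of [AA22], states are compared by equality, and a non-convex extrapolation counts as one state. Bisimilarity gives

$$g^{\rm res}(n)\le g^{\rm ext}(n)\le g(n)\le 2^{O(n)}.$$

More generally, $g^{\rm res}$ is a lower bound for every abstraction that assigns to each sequence one state determining its residual. This includes every abstraction that only adds, under each $p$, clock valuations simulated edge by edge by existing ones.

**Example 1** (after [ALR15]). Let $p\in[0,1]$. Take a loop with guard $x\le p$ that resets $x$, and a second clock $y$ with $M(y)=1$. After $n$ loops, the extrapolated zone contains $x=0,\ y=1$ exactly when $p\ge1/n$. Hence $g^{\rm ext}$ is unbounded.

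Constants in asymptotic notation may depend on the PTA and on $\vec M$.

## 3 Zones as shortest paths

A *network* of length $L$ and width $Q$ has layers $0,\dots,L$, each with at most $Q$ vertices. Its edges go from one layer to the next and are labelled by forms of height $O(1)$. Parallel edges are allowed.

A path may start and end in any layers. Its *label* is the sum of its edge labels, and its *value* at $p$ is that of its label. It *crosses* the network if it joins the first layer to the last. The *distance function* $D$ is the minimum of the labels of the crossing paths, so it is concave. A *piece* of $D$ is a form that agrees with $D$ on a nonempty open set.

**Lemma 1.** Let $\pi$ be feasible of length $n$, and let $Z$ be $C_\pi$ or one of its nonempty parts.

1. $Z$ is defined by a convex constraint from a fixed finite set, its *frame*, and by $O(1)$ inequalities $x'-x\prec D(p)$. Here $x,x'$ are clocks of $Z$ or $0$, and $D$ is the distance function of a network of length $n+1$ whose width depends only on $|\mathbb X|$.
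2. If $Z$ is a part, its frame confines its clocks to $[0,M]$. Moreover, for an integer constant $\kappa>M$, every path of these networks has value at least $-\kappa$ on the projection of $Z$ onto the parameters.

*Proof.* Add a clock $z$, tested by $z\ge0$ and reset at every step. Move the invariants into the guards. For clocks that have just been reset, this leaves conditions on $p$ alone. These go into the frame, together with the domain and, for a part, the bounds $0\le x\le M(x)$. Append a step $n+1$ that resets only $z$ and tests the last invariant. For a part, this step also tests the comparisons defining the part.

Let $t_j$ be the date of step $j$, with all clocks reset at step 0. Suppose $x$ was last reset at step $i$. An upper bound $x\prec f$ at step $j$ reads $t_j-t_i\prec f$, and we draw an arc $i\to j$ of weight $f$. A lower bound gives an arc $j\to i$ of weight $-f$. To prescribe final values $w$, add a step $n+2$ that tests $z=0$, and $x=w(x)$ for each clock of $Z$. By the usual criterion for difference constraints, the system is solvable iff every simple cycle has nonnegative weight, and positive weight if it contains a strict arc.

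The network reads such cycles from left to right. A vertex of layer $j$ is a triple $(U,V,\prec)$, where $U$ and $V$ are sets of clocks of equal size. They record the forward and backward arcs passing between steps $j$ and $j+1$. Layer 0 contains all triples with flag $\le$. An edge into layer $j$ does the following:

- it removes some clocks from $U$, each against an upper bound $f$ on that clock at step $j$, at cost $f$;
- it removes some clocks from $V$, each against a lower bound $f$, at cost $-f$;
- it checks that no clock reset at step $j$ remains, and then inserts any such clocks, keeping $|U|=|V|$;
- it sets the flag to $<$ if it used a strict bound.

Let $x,x'$ be clocks of $Z$ or $z$, with $z$ read as 0. A last vertex $(\{x\},\{x'\},\prec)$ yields $x'-x\prec D(p)$, and $(\emptyset,\emptyset,\prec)$ yields $0\prec D(p)$. For each inequality, we keep only the vertices on paths from layer 0 to that last vertex.

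Every simple cycle is read by some path. Conversely, the arcs read by a path, together with its arcs at step $n+2$, pass each gap equally often in both directions. They therefore form a union of cycles. This proves 1.

For 2, fix $p$ in the projection and a solution of the system. Give a vertex of layer $j$ the potential

$$\sum_{x\in V}\min(x,M)-\sum_{x\in U}x,$$

evaluated just after step $j$. A clock in $U$ meets an upper bound before it is reset, so it stays at most $M$ until it is removed. The potential is therefore $O(1)$. It does not increase during a delay, because $|U|=|V|$. Removing $x$ from $U$ changes it by $x\le f$. Removing $x$ from $V$ changes it by $-\min(x,M)\le-f$. Insertions do not change it. So the value of a path is at least the change in potential along it. ∎

## 4 One parameter

**Theorem 1.** Every bounded PTA with one parameter satisfies $g(n)=2^{O(n^{2/3})}$ and $g^{\rm ext}(n)=2^{O(n^{1/3})}$.

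We first count concave functions on a short interval.

**Lemma 2.** Let $I$ be an interval of length $\sigma>0$, and let $S\ge1$. Consider the concave functions on $I$ whose pieces are forms, whose first piece is given, and whose slope decreases by at most $S$. There are at most $(S+1)\exp(4(S^2\sigma)^{1/3})$ of them.

*Proof.* List the reduced fractions $a_k/b_k$ in $I$ so that $b_0\le b_1\le\cdots$. The first $k+1$ are at mutual distance at least $1/b_k^2$, so $b_k\ge\sqrt{k/\sigma}$.

Each function is its first piece plus $\sum_k m_k\min(0,a_k-b_kp)$, where $m_k\in\mathbb N$ and $\sum m_kb_k\le S$. There are at most $S+1$ choices for $m_0$. For any $\lambda>0$, the other coefficients have at most $e^{\lambda S}\prod_{k\ge1}(1-e^{-\lambda b_k})^{-1}$ choices. The logarithm of this number is at most

$$\lambda S-\int_0^\infty\ln\bigl(1-e^{-\lambda\sqrt{u/\sigma}}\bigr)\,du=\lambda S+\frac{2\zeta(3)\sigma}{\lambda^2}.$$

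Take $\lambda=(\sigma/S)^{1/3}$. ∎

*Proof of Theorem 1.* By Lemma 1, it suffices to count the functions $D$ on the domain. Their pieces have height $O(n)$. Lemma 2 with $S=O(n)$ and $\sigma=O(1)$ gives the first bound.

A part depends only on the truncation of each $D$ to $[-M-1,M+1]$. For each $j\ge0$ and each sign, consider the interval where $|D|\le M+1$ and the slope lies in $\pm[2^j,2^{j+1})$. It has length $O(2^{-j})$, and there are $n^{O(1)}$ choices for its endpoints and first piece. By Lemma 2, there are then $2^{O(2^{j/3})}$ choices for $D$ on it. Outside these $O(\log n)$ intervals, the truncation is locally constant, with a bounded integer value. So the logarithm of the number of truncations is

$$O(\log^2n)+\sum_{2^j=O(n)}O(2^{j/3})=O(n^{1/3}).\qquad∎$$

## 5 Two parameters

**Theorem 2.** Every bounded PTA with two parameters satisfies $g^{\rm ext}(n)=2^{O(n^{1-c})}$, where $c>0$ depends only on the number of clocks.

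After extrapolation, a label with a large gradient matters only near the boundary of the set of feasible valuations, which is a convex curve. A volume argument shows that a network of length $L$ has $O(L)$ pieces along such a curve. This just fails to give a subexponential bound. Most of this section improves it to $O(L^{1-c})$ for the pieces that matter.

### 5.1 Networks along a convex curve

Let $\varphi$ be a convex 1-Lipschitz function on a compact interval $T$, with graph in a fixed bounded region. Let $\varphi'$ be its right derivative (its left derivative at the right end). The *turn* of an interval is the increase of $\varphi'$ across it. The turn of $T$ is at most 2.

For a form $v=ap_1+bp_2+e$, write

$$v(t)=at+b\varphi(t)+e,\qquad v'(t)=a+b\varphi'(t),\qquad b(v)=b.$$

We call $b(v)$ the *tilt* of $v$, and write $D(t)$ for $D(t,\varphi(t))$. A *$k$-flow* is a set of $k$ vertex-disjoint crossing paths, labelled by the sum of their labels. A network is *safe* if all its paths have value at least $-\kappa$ at every $t\in T$.

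Below, constants never depend on the particular network, curve or set $P$, and exponents depend only on the width $Q$. We use two facts.

**(A)** In a safe network, if a path or flow has value $O(1)$ at $t$, so do all its subpaths. Indeed, the remainder consists of $O(1)$ paths of value at least $-\kappa$.

**(B)** Suppose $v(t)\le O(1)$, and $v\ge-O(1)$ on an interval $[t-r,t+r]\subseteq T$ of turn $\theta$. Then $|v'|\le O(1/r)+|b(v)|\theta$ on that interval. Indeed, $\inf v'\le O(1/r)$, $\sup v'\ge-O(1/r)$, and $v'$ varies by at most $|b(v)|\theta$.

Call a finite set $P\subseteq T$ *$\delta$-separated* if any two of its points differ by at least $\delta$, both in $t$ and in $\varphi'(t)$. Let $\mu$ give mass $\delta$ to each point of $P$. An interval $J$ has measure at most $|J|+\delta$.

**Lemma 3.** If $\varphi$ is within $\omega>0$ of an affine function on $U\subseteq P$, then $\mu(U)\le6\sqrt\omega+3\delta$.

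*Proof.* The points of $U$ within $\sqrt\omega$ of $\min U$ or $\max U$ have measure at most $2\sqrt\omega+2\delta$. At any other point of $U$, compare $\varphi'$ with the chords to these two ends. By convexity, it is within $2\sqrt\omega$ of the slope of the affine function. These points have measure at most $4\sqrt\omega+\delta$. ∎

### 5.2 Paths of bounded value have small tilt on average

Let $B$ be a network and $R$ a constant. If $B$ has a $k$-flow of value at most $R$ at $t$, let $h_{k,R}(B,t)$ be the largest absolute tilt of a crossing path of value at most $R$ at $t$. If there is no such flow or no such path, let it be 0.

**Lemma 4.** For each $k\ge1$ there is $c_k\in(0,1]$, depending only on $k$ and $Q$, with the following property. For every constant $R$, every $\delta$-separated $P$, and every safe network $B$ of length at most $L\le1/\delta$,

$$\int h_{k,R}(B,t)\,d\mu(t)=O(L^{1-c_k}).$$

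*Proof.* We use downward induction on $k$. For $k>Q$ there is no $k$-flow. The idea of the step is that an optimal $k$-flow can follow the turning of the curve only where there is room for one more path.

Let $L$ be large, $m=\lfloor L^{1/100}\rfloor$, and $\varepsilon=m^{-c_{k+1}/2}$. Cut $B$ into *blocks* of length $m$, and $T$ into *cells* of length $1/m$. The last of each may be shorter.

*Step 1: discarding points.* Let $R'$ be a sufficiently large constant. A block $I$ is *crowded* for a cell $Y$ if it has a $(k+1)$-flow of value at most $R'$ somewhere in $Y$. Let $h_I(Y)$ be the largest absolute tilt of a path crossing $I$ with value at most $R'$ somewhere in $Y$. Let $H(Y)$ be the sum of $h_I(Y)$ over the crowded blocks.

The value of a path inside a block varies by $O(1)$ on $Y$. So $H(Y)\le\sum_I h_{k+1,R''}(I,t)$ for all $t\in Y$ and some constant $R''$. The induction hypothesis gives $\sum_Y\mu(Y)H(Y)=O(\varepsilon^2L)$.

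Let $\chi$ be the chord of $\varphi$ over $T$, and let $A$ be a sufficiently large constant. Discard:

1. the cells with $H(Y)>\varepsilon L$, and those within $2/m$ of an end of $T$;
2. the points where $|d(t)|<m^{-20}$ for some nonzero form $d$ of height at most $Am^3$;
3. the points where $\chi(t)-\varphi(t)<1/m$.

The first set has measure $O(\varepsilon)$. In the second, each of the $O(m^9)$ forms contributes $O(m^{-10})$, by Lemma 3 if $b(d)\neq0$ and directly otherwise. The third has measure $O(m^{-1/2})$ by Lemma 3. The total is $O(\varepsilon)$.

The point $(t,\chi(t))$ lies between the two ends of the curve, so every path label $v$ satisfies $v(t)+b(v)(\chi(t)-\varphi(t))\ge-\kappa$. Hence, at a remaining point,

$$\text{every path of value }O(1)\text{ has tilt at least }-O(m).\tag{1}$$

Let $U$ be the set of remaining points of $P$ with $h_{k,R}(B,t)>0$. For $t\in U$, let $\Phi_t$ be the $k$-flow of least value at $t$. Break ties by giving the $i$-th edge the secondary weight $2^i$. After splitting $U$ into $O(1)$ classes, we may assume that all $\Phi_t$ have the same first vertices and the same last vertices.

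*Step 2: the optimal flow accounts for the tilt.* We claim that, for $t\in U$,

$$h_{k,R}(B,t)\le b(\Phi_t)+O(\varepsilon L).\tag{2}$$

Let $Y$ be the cell of $t$, and let $\gamma$ be a crossing path of value at most $R$ at $t$. Group the blocks into *windows* of length $m^3$. Call a window *exceptional* if, inside it, $\gamma$ and some path of $\Phi_t$ have subpaths with the same ends and different labels. Replacing the worse subpath by the better lowers the value of one of these $k+1$ paths by at least $m^{-20}$. Replacements in different windows are independent, and each path can be lowered by only $O(1)$. So there are $O(m^{20})$ exceptional windows.

In any other window, follow $\gamma$. Whenever it meets a path of $\Phi_t$, skip to its last meeting with that path in the window. This cuts $\gamma$ into portions of two kinds.

- At most $k$ portions have the labels of subpaths of distinct paths of $\Phi_t$. By (A) and (1), their total tilt exceeds that of $\Phi_t$ in the window by at most $O(m)$.
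- At most $k+1$ portions have no inner vertex on $\Phi_t$. Apart from $O(m)$ edges, they run through blocks in which $\gamma$ is disjoint from $\Phi_t$. These blocks are crowded, by (A).

Summing over the windows gives $b(\gamma)\le b(\Phi_t)+H(Y)+O(L/m^2+m^{23})$. Together with (1), this proves (2).

*Step 3: the optimal flow changes in few places.* For a remaining cell $Y$, take the maximal runs of at least $m^2$ consecutive crowded blocks. Extend each by one block on both sides where possible, and merge those that meet. Call the results the *stretches* of $Y$. There are $O(L/m^3)$ stretches, containing $O(L/m^3)$ uncrowded blocks in all.

Cut $Y$ into intervals $J$ of length $\eta=m^{-24}$. We claim that, for $t,t'\in U\cap J$, the flows $\Phi_t$ and $\Phi_{t'}$ agree outside the stretches.

Split each vertex into an arc of capacity 1. The circulation $\Phi_{t'}-\Phi_t$ decomposes into simple cycles $\zeta$ such that $\Phi_t+\zeta$ and $\Phi_{t'}-\zeta$ are $k$-flows. By optimality, the signed label $d$ of $\zeta$ satisfies $d(t)\ge0\ge d(t')$. By the tie-breaking rule, $d\ne0$. If $\zeta$ spanned at most $4m^3$ layers, then $d$ would have height at most $Am^3$ and $|d(t)|=O(m^3\eta)<m^{-20}$. Such points were discarded. So $\zeta$ spans more than $4m^3$ layers.

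Let $I$ be a block strictly inside the span of $\zeta$. Some segment of $\zeta$ traverses $I$ forwards while staying in $I$. It augments $\Phi_t|_I$ to a $(k+1)$-flow $\Psi$. The difference $\Phi_t|_I+\Phi_{t'}|_I-\Psi$ is a nonnegative integer flow, hence a sum of $k-1$ paths crossing $I$. So the value of $\Psi$ at $t$ is at most

$$\Phi_t|_I(t)+\Phi_{t'}|_I(t)+(k-1)\kappa=O(1).$$

Thus $I$ is crowded. It follows that $\zeta$ lies in a stretch, which proves the claim.

*Step 4: the stretches provide little curvature.* Fix a stretch $S$ of $Y$ and a choice $E$ of first and last vertices. Consider the $k$-flows across $S$ with ends $E$ that have value at most $R+2k\kappa$ somewhere in $Y$. If there are any, let $f_{S,E}$ be their pointwise minimum on $Y$. By (A), their absolute tilts have a bound $h_S$ such that

$$\sum_S h_S=O(H(Y)+L/m^2)=O(\varepsilon L).$$

Let $\theta_Y$ be the turn of $Y$ together with its two neighbours. By (B), these flows have derivatives $O(m+h_S\theta_Y)$ on $Y$. Moreover, $f_{S,E}-h_S\varphi$ is a minimum of concave functions, hence concave. So $f_{S,E}'$ has total variation $O(m+h_S\theta_Y)$ on $Y$.

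Let $V_J$ be the sum, over $S$ and $E$, of the variations of $f'_{S,E}$ inside $J$. There are $O(m)$ cells, and $\sum_Y\theta_Y\le6$. Summing over the remaining cells gives

$$\sum_JV_J=O(L/m+\varepsilon L)=O(\varepsilon L).\tag{3}$$

*Step 5: conclusion.* Fix $J$ meeting $U$. By Step 3, the flows $\Phi_t$ with $t\in U\cap J$ have a common label $v_J$ outside the stretches, and common ends $E(S)$ in each stretch. By optimality,

$$v_J(t)+\sum_Sf_{S,E(S)}(t)=\Phi_t(t)=O(1)\qquad(t\in U\cap J).$$

On $J$, the sum over $S$ is within $\eta V_J$ of an affine function.

Call $J$ *steep* if $h_{k,R}(B,t)\ge\sqrt\varepsilon L$ for some $t\in U\cap J$. In that case, (2) and the bound on $\sum h_S$ give $b(v_J)\ge\sqrt\varepsilon L/2$. Dividing by $b(v_J)$, we find that $\varphi$ is within $O\bigl((1+\eta V_J)/(\sqrt\varepsilon L)\bigr)$ of an affine function on $U\cap J$. By Lemma 3, Cauchy–Schwarz and (3), the points of $U$ in steep intervals have measure

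$$O\Bigl(\eta^{-1}\delta+\eta^{-1}(\sqrt\varepsilon L)^{-1/2}+\sum_J\sqrt{\frac{\eta V_J}{\sqrt\varepsilon L}}\Bigr)=O(\varepsilon^{1/4}).$$

On these points and on the discarded ones, the integrand is $O(L)$. Elsewhere it is at most $\sqrt\varepsilon L$. The integral is therefore $O(\varepsilon^{1/4}L)$, and we can take $c_k=c_{k+1}/800$. ∎

### 5.3 Counting pieces along the curve

We use the planar case of Andrews' theorem [And63]: a convex lattice polygon with $q$ vertices has area $\Omega(q^3)$, in units of the fundamental cell of the lattice.

**Lemma 5.** Let $v_1,\dots,v_G$ be distinct pieces of $D$ of height $O(L)$, with $v_i(t_i)=D(t_i)$ and $t_1\le\dots\le t_G$. Let $[t_1,t_G]$ have length $\sigma$ and turn $\theta$. Put $h=\max|b(v_i)|$ and $\tau=\max|v_i'(t_i)|$. Then

$$G=O\bigl(L^{2/3}+(h\sigma(\tau+h\theta)^2)^{1/3}\bigr).$$

*Proof.* The number $s_i=v_i'(t_i)-h\varphi'(t_i)$ is a supergradient at $t_i$ of the concave function $\min_j(v_j-h\varphi)$. After reordering indices with equal $t_i$, the sequence $(s_i)$ is nonincreasing.

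Each piece is the unique minimal piece at some valuation, so the $v_i$ are in convex position in $\mathbb Z^3$. Cut the sequence greedily into shortest non-coplanar runs. A coplanar remainder lies in a polygon of area $O(L^2)$, so it has $O(L^{2/3})$ elements. A run of $q$ elements spans a lattice pyramid over a polygon with $q-1$ vertices, so its hull has volume $\Omega(q^3)$.

Consider the run from $i$ to $j$, and put $u=s_i-s_j+h(\varphi'(t_j)-\varphi'(t_i))$. Within the run, the numbers $v_l'(t_l)$ differ by at most $u$, and each $v_l'$ varies by at most $u$ on $[t_i,t_j]$. So the difference $d$ of two members has $|d'|\le3u$ there. Each member is minimal somewhere in this interval, so $d$ has a zero in it. Hence

$$|b(d)|\le2h,\qquad|d'(t_i)|\le3u,\qquad|d(t_i)|\le3u(t_j-t_i).$$

The linear map $d\mapsto(b(d),d'(t_i),d(t_i))$ preserves volume, so $q^3=O(hu^2(t_j-t_i))$. Over all runs, the numbers $u$ sum to $O(\tau+h\theta)$ and the lengths sum to at most $\sigma$. Hölder's inequality gives the result. ∎

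**Proposition 1.** Let $c=c_1/100$ and let $R$ be a constant. The distance function $D$ of a safe network $B$ of length at most $L$ has $O(L^{1-c})$ pieces $v$ such that $v(t)=D(t)\le R$ for some $t\in T$.

*Proof.* Put $G=\lceil L^{0.9}\rceil$ and $q=\lceil L^{0.1-c}\rceil$. Suppose that $L$ is large and that there are $Gq$ such pieces. Choose a point $t$ for each, sort the pieces by these points, and form $q$ consecutive groups of size $G$.

Since $h,\tau=O(L)$, Lemma 5 shows that every group has length $\sigma=\Omega(L^{-0.3})$. For a group other than the first and last, let $\theta$ be its turn taken together with its two neighbours. Fact (B) with $r=L^{-1/2}$ gives $\tau=O(L^{1/2}+h\theta)$. By Lemma 5 again,

$$L^{2.7}=O\bigl(h\sigma(L^{1/2}+h\theta)^2\bigr).$$

The numbers $\sigma$ and $\theta$ have bounded sums, so at least half of the groups have $\sigma,\theta=O(1/q)$. For these groups, the last estimate forces

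$$h=\Omega(L^{1-3c}),\qquad\sigma,\theta=\Omega(L^{-0.1-2c}).$$

From every fourth such group, take the point of a piece of largest absolute tilt. These points form a $\delta$-separated set with $\delta=\Theta(L^{-0.1-2c})$ and total measure $\Omega(L^{-3c})$. Hence $\int h_{1,R}(B,t)\,d\mu=\Omega(L^{1-6c})$.

Now cut $B$ into $O(L^{0.9})$ blocks of length at most $L^{0.1}\le1/\delta$. Tilts add up along a path. By (A) and Lemma 4, the same integral is $O(L^{1-c_1/10})=O(L^{1-10c})$, a contradiction. ∎

### 5.4 Encoding extrapolated zones

*Proof of Theorem 2.* We describe each nonempty part $Z$ with few bits. Let $\Delta$ be the closure of its projection onto the parameters. Take one of its networks from Lemma 1, with distance function $D$, and cut it into blocks of length $L=\lceil n^{1/22}\rceil$, the last possibly shorter.

Let $D_I$ be the distance function between a given first and a given last vertex of a block. Call a piece $v$ of $D_I$ *relevant* if $v(p)=D_I(p)\le3\kappa$ for some $p\in\Delta$ within $L^{-7}$ of $\partial\Delta$.

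*Each $D_I$ has $O(L^{1-c})$ relevant pieces.* Fix an integer square with the domain in its interior. For a relevant $v$, let $\Pi$ be the subset of the square where $v=D_I\le3\kappa+1$. This convex polygon contains $p$, has nonempty interior, and is defined by forms of height $O(L)$. Each vertex has a denominator $O(L^2)$, so $\Pi$ has area $\Omega(L^{-6})$ and contains a disc of radius $\Omega(L^{-6})$.

Let $\Delta'$ be the convex set of points of $\Delta$ at distance at least $L^{-7}$ from $\partial\Delta$. If $\Pi$ misses $\partial\Delta$, it lies inside $\Delta$, and for large $L$ the centre of the disc is interior to $\Delta'$. So $\Pi$ meets $\partial\Delta$ or $\partial\Delta'$. Up to exchanging and negating coordinates, each of these boundaries is covered by four graphs of convex 1-Lipschitz functions. The network is safe along them by Lemma 1, and Proposition 1 applies.

*The description.* Record the relevant pieces of all the $D_I$. Also record those labels of crossing paths of the whole network that have height at most $A'L^7$, for a large constant $A'$. This takes

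$$O\bigl(L^{21}+nL^{-c}\log L\bigr)=O(n^{1-c/23})$$

bits. Let $\widetilde D$ be the minimum of the recorded labels and of all sums of relevant pieces, one per block, with matching end vertices. Then $\widetilde D$ is concave and $\widetilde D\ge D$.

We claim that $\widetilde D=D$ near every $p\in\Delta$ with $D(p)\le\kappa$. Take $p'$ close to $p$ at which distinct path labels have distinct values, and a crossing path $\gamma$ optimal at $p'$. Then $\gamma$ is also optimal at $p$. In each block, its label is a piece of the corresponding $D_I$, optimal at $p$ and of value at most $3\kappa$ there.

- If $p$ is within $L^{-7}$ of $\partial\Delta$, these pieces are all relevant.
- Otherwise, $\gamma$ has value at least $-\kappa$ on a disc of radius $L^{-7}$ around $p$. Its gradient then has norm at most $2\kappa L^7$, and its label was recorded.

In both cases $\widetilde D(p')=D(p')$, and the claim follows by continuity.

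*The description determines $Z$.* Replace every $D$ by $\widetilde D$ in the definition of $Z$, keeping the frame. This gives a convex set $\widetilde Z\supseteq Z$. The two sets agree near each point $(w,p)$ of the closure of $Z$. Indeed, if $D(p)\le\kappa$, the corresponding inequality is locally unchanged. If $D(p)>\kappa$, both versions locally follow from the frame. So $Z$ is nonempty, open and closed in the connected set $\widetilde Z$, and $Z=\widetilde Z$. ∎

## 6 Lower bounds

**Theorem 3.** For each $K\ge1$, there is a U-PTA $\mathcal U_K$ with six clocks and domain $[0,1]^K$ such that:

1. for $K=1$, $g(n)=2^{\Omega(n^{2/3})}$ and $g^{\rm res}(n)=2^{\Omega(n^{1/3})}$;
2. for $K=2$, $g(n)=2^{\Omega(n)}$ and $g^{\rm res}(n)=2^{\Omega(n^{2/3})}$;
3. for $K\ge3$, $g^{\rm res}(n)=2^{\Omega(n)}$.

### 6.1 Simulating min-plus programs

A *program* acts on registers $r_1,\dots,r_4$, initially 0. It is a finite list of instructions

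$$r_i\leftarrow r_j+f\qquad\text{or}\qquad r_i\leftarrow\min(r_i,r_j+f),$$

where $f$ is $e$ or $p_l+e$, with $e\in\{-1,0,1\}$. Its *output* is the final value of $r_1$, a function of $p$. It is *balanced* at $p$ if its registers always differ by at most 40. It is *confined* at $p$ if they stay in $[-20,20]$.

The automaton $\mathcal U_K$ has clocks $x_0,\dots,x_4$ and a clock $y$ that is never reset. Let $W=100$. It starts with four edges, the $i$-th testing $x_0=iW$ and resetting $x_i$. It then cycles through five locations, the *slots* $0,\dots,4$. Going from slot $i$ to the next resets $x_i$.

- Slot 0 has a *free* edge with no guard, and an *anchored* edge with guard $x_0=5W$.
- Slot $i\ge1$ has one edge for each instruction on $r_i$. Its guard is $x_j\le dW+f$, where $d\in\{1,\dots,5\}$ and $d\equiv i-j\pmod 5$. For a minimum, we add the conjunct $x_i\le5W$.
- Slot 1 also has a *test* edge to a final location, with guard $x_0\ge W\wedge x_1\le5W$.

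A program is executed with one round per instruction, the other registers performing $r_i\leftarrow r_i$. This gives a free edge sequence and an anchored one, according to the edge used in slot 0.

**Lemma 6.** Suppose that two programs of the same length have different outputs at a rational valuation $p$.

1. If both are balanced at $p$, their free sequences lead to different nonempty zones.
2. If both are confined at $p$, their anchored sequences are feasible and have different residuals.

*Proof.* By induction on the steps, the guards force slot $i\ge1$ of round $k$ to be left no later than $(5k+i)W+r_i$, with $r_i$ taken after instruction $k$. These latest dates satisfy the guards. For a balanced program they are increasing, so they give a run of the free sequence. After $N$ rounds, the largest value of $y-x_1$ under $p$ is therefore $(5N+1)W$ plus the output. This proves 1.

In an anchored sequence, slot 0 of round $k$ is left at date $5kW$. For a confined program, this is compatible with the latest dates. So a further anchored edge followed by the test is feasible only if $r_1\ge0$, and the converse holds for confined programs.

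Let the outputs be $\rho>\rho'$. The number $-\rho$ is an integer combination of $1,p_1,\dots,p_K$. Since $p$ is rational, it is a sum of terms from $\{1,-1,p_1,\dots,p_K\}$. Extend both programs by adding these terms to $r_1$. Order them so that, in the first program, a negative term is used whenever $r_1>0$ and a positive one whenever $r_1<0$. The first program stays confined and passes the test. The second ends with $r_1=\rho'-\rho<0$ and fails it. ∎

Programs can be padded, so equal length is no restriction.

### 6.2 One parameter

For integers $0\le a\le b$ with $b\ge1$, the program $\mathsf{Kink}(a,b)$ acts on a pair of registers $(r,r')$. It first performs $r'\leftarrow r$. Then, for $t=1,\dots,b$, it performs

$$r'\leftarrow r'+p-\Bigl(\Bigl\lfloor\frac{ta}b\Bigr\rfloor-\Bigl\lfloor\frac{(t-1)a}b\Bigr\rfloor\Bigr);\quad r\leftarrow\min(r,r'+1);\quad r'\leftarrow\min(r',r+1).$$

It ends with $r\leftarrow\min(r,r')$. We call the two instructions with $+1$ *clippings*.

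**Lemma 7.** Let $p\in[0,1]$ and $\lambda=\min(0,p-a/b)$. Then $\mathsf{Kink}(a,b)$ adds $b\lambda=\min(0,bp-a)$ to $r$, with or without its clippings. With them, during iteration $t$, both registers stay within 4 of the initial value of $r$ plus $t\lambda$.

*Proof.* The claim without clippings is immediate. With them, assume that $r$ starts at 0, and let $\{\cdot\}$ denote the fractional part. By induction, after iteration $t$,

$$t\lambda\le r\le0,\qquad t\lambda+\{ta/b\}\le r'\le t(p-a/b)+\{ta/b\},\qquad|r-r'|\le1.$$

So $\min(r,r')$ lies in $[t\lambda,t\lambda+1]$, and equals $b\lambda$ when $t=b$. The bound during an iteration follows because $\lambda$ and the increment lie in $[-1,1]$. ∎

*Proof of Theorem 3(1).* Let $\mathcal F_h$ be the set of reduced fractions in $(0,1)$ with denominator at most $h$. It has $\Theta(h^2)$ elements, and at most $h^2$.

For $S\subseteq\mathcal F_h$, run $\mathsf{Kink}(a,b)$ for every $a/b\in S$. Do so on both pairs $(r_1,r_2)$ and $(r_3,r_4)$ *in lockstep*, that is, alternating their iterations. This program is balanced everywhere and has length $O(h^3)$. The breakpoints of its output are exactly $S$. Lemma 6 gives $g(n)=2^{\Omega(n^{2/3})}$.

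For residuals, use only the first pair, and replace each $a/b$ by $b/(h^3b+a)$. These fractions are distinct and have denominators at most $2h^4$. They lie in the interval $I=(1/(h^3+1),1/h^3)$, of length at most $h^{-6}$. For $p\in I$, the kinks subtract at most $h^2\cdot2h^4\cdot h^{-6}=2$ in total, so the program is confined. It has length $O(h^6)$, and different sets $S$ give different outputs on $I$. Hence $g^{\rm res}(n)=2^{\Omega(n^{1/3})}$. ∎

### 6.3 Two or more parameters

Starting from $[0/1,1/1]$ at depth 0, repeatedly split each interval $I=[a'/b',a''/b'']$ at $a/b$, where $a=a'+a''$ and $b=b'+b''$. This is the Stern–Brocot tree, in which $a''b'-a'b''=1$. The numbers $b$ at depth $k$ sum to $2\cdot3^k$. The *Schauder hat* of $I$ (see [Mun94]) is

$$\Lambda_I(p)=\min(0,bp-a)-\min(0,b'p-a')-\min(0,b''p-a'').$$

It vanishes outside $I$. On $I$, it equals $\min(\alpha,\beta)$, where $\alpha=b'p-a'$ and $\beta=a''-b''p$. Passing to a child that contains $p$ lowers $\alpha+\beta$ by $\min(\alpha,\beta)$. Since $\alpha+\beta=1$ at the root,

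$$\sum_I\Lambda_I(p)\le1.\tag{4}$$

Run $\mathsf{Kink}(a,b)$ on one pair of registers, in lockstep with $\mathsf{Kink}(a',b')$ followed by $\mathsf{Kink}(a'',b'')$ on the other. This adds $\Lambda_I$ or $-\Lambda_I$, as we choose, to $r_3-r_1$, using $O(b)$ instructions. After equally many iterations, the accumulated drifts $t\lambda$ of the two pairs differ by at most

$$b'\Bigl|\frac ab-\frac{a'}{b'}\Bigr|+b''\Bigl|\frac ab-\frac{a''}{b''}\Bigr|=\frac2b\le1.$$

By Lemma 7, the operation is balanced if it starts with $|r_3-r_1|\le4$ and with each pair within distance 1.

*Proof of Theorem 3(2) and (3).* For $k\ge1$, let $\psi_k$ be the sum of the hats of depth $k$, with sign $+$ for left children and $-$ for right children. The functions $\psi_1,\dots,\psi_m$ take all $2^m$ strict sign patterns, one inside each interval of depth $m$.

Put $\xi_{2k-1}=\psi_k(p_1)$ and $\xi_{2k}=\psi_k(p_2)$. For $X\subseteq\{1,\dots,2m\}$, let $F_X=\sum_{s\in X}\xi_s$. There is a rational valuation at which $\xi_s<0$ for $s\in X$ and $\xi_s>0$ otherwise. At that valuation, $F_X$ is the unique smallest of these $4^m$ functions.

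Visit all the sets $X$ in the reflected Gray code order, starting from $\emptyset$. Whenever $s$ enters or leaves $X$, add $\xi_s$ or $-\xi_s$ to $r_3-r_1$, hat by hat. Element $s$ changes $2^{2m-s}$ times. Since $3<4$, the total length is

$$\sum_s2^{2m-s}\,O(3^{\lceil s/2\rceil})=O(4^m).$$

Given a family $\mathcal S$ of sets with $\emptyset\in\mathcal S$, insert $r_1\leftarrow\min(r_1,r_3)$ on visiting each member of $\mathcal S$. Let $\Gamma$ be the total added to $r_1$ by the kinks so far, which does not depend on $\mathcal S$. After the visit to $X$,

$$r_3=\Gamma+F_X,\qquad r_1=\Gamma+\min\{F_{X'}:X'\in\mathcal S\text{ already visited}\}.$$

By (4), $|r_3-r_1|\le4$ between hats, so the program is balanced everywhere. Its output determines $\mathcal S$. There are $2^{4^m-1}$ families, so $g(n)=2^{\Omega(n)}$ for $K\ge2$.

It remains to bound residuals. Take a family of the programs above that does not use $p_K$. Delete the clippings, which preserves the outputs. Replace each addition of $p_l-1$ by an addition of $p_l$ followed by one of $p_K-1$. At the valuation

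$$(\varepsilon p_1,\dots,\varepsilon p_{K-1},1-\varepsilon),$$

all register values are proportional to $\varepsilon$, and the output is $\varepsilon$ times the original one. For small rational $\varepsilon>0$ the programs are confined, and Lemma 6(2) applies. The first family of Section 6.2 gives $g^{\rm res}(n)=2^{\Omega(n^{2/3})}$ for $K=2$. The Gray code family gives $g^{\rm res}(n)=2^{\Omega(n)}$ for $K\ge3$. ∎

## 7 Conclusion and perspectives

### 7.1 Conclusion

Extrapolation has a provable worst-case benefit on bounded PTAs even when it does not give termination. It halves the growth exponent with one parameter, and it rules out exponential growth with two. Both gaps occur on a single automaton, $\mathcal U_1$ and $\mathcal U_2$ respectively. No abstraction that preserves residuals improves the exponent $1/3$, or guarantees subexponential growth with three parameters.

### 7.2 Future works

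The exact exponent for two parameters remains open. Our upper bound is very close to 1, and we know of no example above $2/3$.

Our counts also leave out inclusion tests, merging, and the splitting of extrapolated zones into convex states used in the implementation of [AA22]. It would be useful to know how each of these changes the table of Section 1.2.
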